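# The Optimal Quantization Floor of Federated Self-Supervised Learning under Bitwidth and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices in a federated system often hold different data and can store only low-bit models. For the linear self-supervised objective, Chen, Vikalo and Wang bounded the average stationarity error of their Fed-QSSL scheme after $T$ rounds by $O(T^{-1/2})$ plus a floor of order $2^{-2s}$, where $s$ is a bitwidth shared by all clients. We keep the clients of Fed-QSSL and redesign de-quantization and re-quantization at the server. The last low-bit model then approaches both stationarity and the globally optimal loss, up to a floor, at rate $O(1/T)$ with one local step and $O(T^{-2/3})$ with any number of local steps. Each client's floor is an explicit function of its own bitwidth and of the covariance spectrum. For $m$ features and data of rank $r<m$ it has order $2^{-4sm/(m+r)}$, which is below the $2^{-2s}$ scale of existing guarantees for training with low-bit weights. A lower bound shows that in high dimension this floor on the loss is optimal up to universal constants.

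## 1 Introduction

In federated learning (FL), clients train on private data and a server combines their models. The clients may differ both in their data and in the numerical precision of their hardware. Fed-QSSL [1] addresses the first difference through self-supervised learning (SSL). It addresses the second through low-bit local training, after which a full-precision server de-quantizes, aggregates and re-quantizes.

The main theorem of [1] concerns the objective $\|\bar X-W^TW\|^2$, where $\bar X$ is the global covariance matrix. With $E$ local steps per round, a common bitwidth $s$ and tuned step sizes, it bounds the average squared gradient of the Moreau envelope by
$$O(E/\sqrt T)+O(EG_q^2),\qquad G_q^2=O(G^22^{-2s}),\tag{1}$$
where $G$ bounds the stochastic gradients. (This is the order of $G_q^2$ given by Lemma 1 of [1]; the corollary there writes $G_q$ in place of $G_q^2$.) The second term persists as $T\to\infty$. The bound also does not distinguish a minimizer from the collapsed model $W=0$, which is stationary.

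It is therefore natural to ask how good a low-bit SSL model can be, and whether low-bit clients can learn such a model. Our contributions are as follows.

1. We give a server for which the transient term in (1) becomes $O(1/T)$ when $E=1$, and $O(T^{-2/3})$ uniformly in $E$. The guarantee holds for the last low-bit model, allows unequal bitwidths, and also bounds the gap to the global minimum.

2. We replace the floor in (1) by a spectral quantity $\mathcal F$ that does not depend on $G$, $E$, the differences between local datasets, or the other clients' bitwidths. For data of rank $r<m$, the exponent improves from $2s$ to $4sm/(m+r)$.

3. We prove that, in high dimension, $\mathcal F$ is the optimal worst-case excess loss for prescribed leading eigenvalues, up to universal constants. The lower bound applies to every low-bit matrix, however it is computed.

### 1.1 Related work

**Bitwidth heterogeneity and federated SSL.** Server-side de-quantization for unequal bitwidths was proposed in [3]. The linear objective was used in [2] to study non-IID data, and its quantized version in [1] is the closest work to ours. FedSC [4] exchanges feature correlation matrices. The recent analysis of quantized federated split learning in [5] has a floor proportional to the squared grid spacing.

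**Training with quantized weights.** For grid spacing $\Delta$, the floors in [6, 7] have order $\Delta$ and $\Delta^2$. ECO [8] attains a stationarity floor proportional to the rounding variance, and a quadratic example shows that this is tight. Kim and Park [9] study stochastic rounding on quadratics and find errors of order $\Delta^2$ times the dimension or the rank. None of these floors decays faster than $\Delta^2$. Bit centering [10] removes the floor, but its model includes a high-precision offset.

**Rounding with error feedback.** Our re-quantizer is assembled from known tools. Sequential rounding with triangular feedback underlies GPTQ and QuIP [11, 12] and is a form of Babai's algorithm [13]. The geometric mean decomposition [14] equalizes its pivots. This was used in transform coding, also with dither [15], and was noted for weight quantization in [16]. Determinant laws for quadratic distortion are discussed in [17], and redundancy is known to improve the error exponent in frame quantization [18]. Our loss is quartic and has no separate decoder, so noise moved into unused features returns at fourth order. The new points are the resulting law $\mathcal F$, its converse, and its attainment through low-bit federated training.

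## 2 Preliminaries

There are $n$ clients. Client $k$ has a weight $p_k\ge0$, with $\sum_kp_k=1$, and an empirical covariance $X_k\succeq0$ of size $d\times d$. Put $\bar X=\sum_kp_kX_k$. A model is a matrix $W\in\mathbb R^{m\times d}$ with $m\le d$. The local and global objectives are
$$\mathcal L_k(W)=\|X_k-W^TW\|^2,\qquad \mathcal L(W)=\|\bar X-W^TW\|^2 .$$
Here $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the operator norm. Note that $\nabla\mathcal L_k(W)=4(WW^TW-WX_k)$.

For $X=\sum_i\lambda_iv_iv_i^T$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$ and orthonormal $v_i$, write $[X]_m=\sum_{i\le m}\lambda_iv_iv_i^T$. By the Eckart–Young theorem, the minimum of $\mathcal L$ over real matrices is $\mathcal L^*=\|\bar X-[\bar X]_m\|^2$.

**Definition 1.** An *$s$-bit codebook of mesh $\Delta$* is a set $\mathcal C=-\mathcal C\subset[-1,1]$ of $2^s$ points that contains $\pm1$, whose largest gap between consecutive points is $\Delta$ and whose smallest gap is at least $\Delta/3$.

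Thus $\Delta=\Theta(2^{-s})$. The uniform grid qualifies, and so does the $\tanh$-companded grid, because $\cosh^2(1)<3$. Client $k$ has an $s_k$-bit codebook $\mathcal C_k$ of mesh $\Delta_k$. For $y\in[-1,1]$, $Q_{\mathcal C}(y)$ denotes unbiased stochastic rounding to the two neighboring codewords.

**Definition 2.** For $X\succeq0$ and $\eta>0$, let $\gamma_X(u)=\prod_{i\le m}(\lambda_i+u)^{1/m}$. Let $\theta=\theta_X(\eta)$ be the unique positive solution of
$$\theta^2=d\eta^2\gamma_X(\theta).\tag{2}$$
The *spectral floor* is $\mathcal F_X(\eta)=m\theta^2$. We omit the subscript when $X=\bar X$.

Finally, for a number $\rho>0$ known to the server, define the closed convex set
$$\mathcal X=\{X=X^T:\ 0\preceq X\preceq \tfrac\rho4I,\ \ X_{jj}\le\tfrac14\text{ for all }j\}.$$

## 3 Algorithm

The clients behave as in Fed-QSSL. Each receives an $s_k$-bit model, performs $E$ quantized stochastic gradient steps of size $\alpha$, and returns the resulting low-bit model. The server maintains an estimate $\hat X$ of $\bar X$.

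To re-quantize, the server uses the invariance of the loss under $W\mapsto OW$ for orthogonal $O$. It selects a rotation for which error feedback moves the rounding noise away from the strong features.

> **Algorithm 1: re-quantization $\mathrm{RQ}(X,\mathcal C,h)$**, for $X\in\mathcal X$ and dither size $h\in[0,\frac12]$
>
> 1. Let $A$ have rows $\sqrt{\lambda_i}\,v_i^T$, $i\le m$, formed from the eigenpairs of $X$. Set $\theta=\theta_X(\Delta+h)$ and $\gamma=\gamma_X(\theta)$.
> 2. If $m\theta\le d/4$, find an orthogonal $O$ and a unit lower triangular $U$ such that
> $$U^TO(AA^T+\theta I)O^TU=\gamma I.\tag{3}$$
> Otherwise set $O=U=I$. Put $V=OA$.
> 3. Draw an $m\times d$ matrix $S$ of independent uniform signs. Independently for each column $j$, and for $i=1,\dots,m$, compute
> $$y_{ij}=V_{ij}+\sum_{l<i}U_{il}\Xi_{lj},\qquad W_{ij}=Q_{\mathcal C}(y_{ij}+hS_{ij}),\qquad \Xi_{ij}=W_{ij}-y_{ij}.$$
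> 4. Return $(W,S)$.

To de-quantize, the server removes the known cubic part of the gradient from the client's displacement. It then correlates the remainder with the dither, in the spirit of random-sign probing [19].

> **Algorithm 2: federated training**, with dither sizes $h_k\in(0,\frac12]$ and $\hat X_0=0$
>
> For $t=1,\dots,T$:
>
> 1. For each $k$, independently compute $(W_k,S_k)=\mathrm{RQ}(\hat X_{t-1},\mathcal C_k,h_k)$ and send $W_k$ to client $k$.
> 2. Client $k$ performs $E$ low-bit steps and returns $W_k^+$.
> 3. De-quantize: $\displaystyle Y_k=W_kW_k^TW_k+\frac{W_k^+-W_k}{4\alpha E}$ and $\displaystyle Z_{k,t}=\frac{S_k^TY_k}{mh_k}$.
> 4. Aggregate: let $\hat X_t$ be the Frobenius projection of $\frac1t\sum_{t'\le t}\sum_kp_kZ_{k,t'}$ onto $\mathcal X$.
>
> **After training**, client $k$ receives the model from $\mathrm{RQ}(\hat X_T,\mathcal C_k,0)$.

**Remark.** Client memory and communication per round are unchanged, since the signs stay at the server. The server does more than in [1]. It stores a $d\times d$ matrix, solves a convex projection problem, and computes eigenvectors.

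## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants whose values may change. All proofs are in the Appendix.

**Assumption 1.** $\bar X\in\mathcal X$.

The diagonal constraint is a normalization of the data that places every minimizer inside the range of the codebooks. Once it holds, $\rho=d$ is always admissible.

**Assumption 2.** Clients use independent randomness. A local step of client $k$ has the form $W\leftarrow W-\alpha g+\epsilon$, where $g$ is the quantized stochastic gradient and $\epsilon$ is the weight rounding error. Conditionally on everything generated before the step,
$$\mathbb Eg=\nabla\mathcal L_k(W),\quad \mathbb E\|g\|^2\le G^2,\quad \mathbb E\epsilon=0,\quad \mathbb E\|\epsilon\|^2\le\alpha G_q^2 .$$

These are the conditions on local training used in Theorem 1 of [1], with gradient quantization absorbed into $G$. We do not need $G_q$ to be small. For example, the conditions hold for finite datasets and small $\alpha E$ if the client rounds stochastically and stretches its codebook just enough to avoid clipping. In that case every input to the weight quantizer lies within $O(\alpha)$ of a codeword.

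The first lemma controls re-quantization.

**Lemma 1.** *Let $X\in\mathcal X$ and $\eta=\Delta+h$. Algorithm 1 is well defined, and every input to $Q_{\mathcal C}$ lies in $[-1,1]$. The error $N=W-V$ satisfies*
$$\mathbb EN=0,\quad \mathbb E\|V^TN\|^2\le\mathcal F_X(\eta),\quad \mathbb E\|N^TN\|^2\le2\mathcal F_X(\eta).$$
*Moreover, $\mathbb E[S^TW]=mhI_d$ and*
$$\mathbb E\|X-W^TW\|^2-\|X-[X]_m\|^2\le12\,\mathcal F_X(\eta).\tag{4}$$

The second lemma controls de-quantization, including client drift. Define
$$b=\max_k\|X_k\|_2^{1/2}+G^{1/3},\qquad \tau=\alpha(E-1),$$
$$\Gamma=mb^6+\frac{G_q^2}{\alpha E},\qquad \beta=b\tau\,(bG+G_q^2+\tau G^2),$$
$$\varepsilon_T=\frac{d\,\Gamma}{m^2T}\sum_k\frac{p_k^2}{h_k^2}+\frac{\beta^2}{m}\Big(\sum_k\frac{p_k}{h_k}\Big)^2.\tag{5}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E\|\hat X_T-\bar X\|^2\le C\varepsilon_T$.*

We measure stationarity as in [1, 20]. Since $\|W^TW\|^2$ is convex and $\bar X\preceq\frac\rho4I$, the function $\mathcal L+\frac\rho2\|\cdot\|^2$ is convex. For $\bar\rho>\rho$, the Moreau envelope
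$$\phi_{1/\bar\rho}(W)=\min_P\Big\{\mathcal L(P)+\frac{\bar\rho}2\|P-W\|^2\Big\}$$
has gradient $\bar\rho(W-P)$, where $P$ is the minimizer. For the eigenvalues of $\bar X$, let
$$\kappa=\max\Big(\{1\}\cup\Big\{\frac{\lambda_i}{\lambda_i-\lambda_j}:\ i\le m<j,\ \lambda_i>\lambda_j\Big\}\Big).$$
This number is always finite, and it equals $1$ if $\operatorname{rank}\bar X\le m$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix a client $k$ and $0\le h\le\Delta_k/4$, and let $W\in\mathcal C_k^{m\times d}$ be produced by $\mathrm{RQ}(\hat X_T,\mathcal C_k,h)$. Then, for every $\bar\rho>\rho$,*
$$\mathbb E\|\nabla\phi_{1/\bar\rho}(W)\|^2\le C\bar\rho\,\big(\mathcal F(\Delta_k)+\varepsilon_T\big),\tag{6}$$
$$\mathbb E\mathcal L(W)-\mathcal L^*\le C\big(\mathcal F(\Delta_k)+\kappa\,\varepsilon_T\big).\tag{7}$$
*If $E=1$ and $\alpha$ is constant, then $\varepsilon_T=O(1/T)$. For any $E$, the choice $\alpha=T^{-1/3}/E$ gives $\varepsilon_T=O(T^{-2/3})$, uniformly in $E$.*

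The case $h=0$ is the deployed model. If training uses $h_k=\frac12$, then $\varepsilon_T$ involves the bitwidths only through $G$ and $G_q$. If training uses $h_k=\Delta_k/4$, the theorem also covers the models broadcast along the way. With equal weights and dither sizes, the first term of (5) is proportional to $1/(nT)$. Because (5) contains dimension factors, the gain in the transient term over (1) is a gain for large $T$.

To compare the floors, let $r=\min(m,\operatorname{rank}\bar X)\ge1$ and $\bar\lambda=(\lambda_1\cdots\lambda_r)^{1/r}$. Equation (2) with $\eta=\Delta$ becomes $\theta^{1+r/m}=d\Delta^2\prod_{i\le r}(\lambda_i+\theta)^{1/m}$. Hence, as $\Delta\to0$,
$$\mathcal F(\Delta)=(1+o(1))\;m\,\bar\lambda^{\frac{2r}{m+r}}\,(d\Delta^2)^{\frac{2m}{m+r}}=\Theta\big(2^{-\frac{4sm}{m+r}}\big).\tag{8}$$
For $m=2r$ this has order $2^{-8s/3}$, and for $m=3r$ it has order $2^{-3s}$.

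When $r=m$, the order is $2^{-2s}$, but the coefficient $md\bar\lambda$ involves the geometric mean of the eigenvalues. The usual bound for independent rounding involves their arithmetic mean, which is exponentially larger in $m$ for a geometrically decaying spectrum.

The next theorem shows that the floor in (7) cannot be improved in general.

**Theorem 2.** *Let $\mathcal C$ be an $s$-bit codebook of mesh $\Delta$, and let $d\ge4m(s+\log_2m)$. Fix $d\ge\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $\bar X=\sum_i\lambda_iv_iv_i^T$ for a uniformly random orthonormal basis $(v_i)$. With probability at least $1-e^{-d}$,*
$$\min_{W\in\mathcal C^{m\times d}}\mathcal L(W)-\mathcal L^*\ \ge\ c\Big(1-\frac{\lambda_{m+1}}{\lambda_m}\Big)\mathcal F(\Delta),$$
*where $0/0$ is read as $0$.*

**Corollary 1.** *Let $\mathcal C$ and $d$ be as in Theorem 2. Fix $\rho/4\ge\lambda_1\ge\dots\ge\lambda_m\ge0$ with $\sum_{i\le m}\lambda_i\le d/(16\ln(2d))$. Then*
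$$c\,\mathcal F(\Delta)\ \le\ \sup_{\bar X}\Big(\min_{W\in\mathcal C^{m\times d}}\mathcal L(W)-\mathcal L^*\Big)\ \le\ 12\,\mathcal F(\Delta),$$
*where the supremum is over all $\bar X\in\mathcal X$ with these leading eigenvalues.*

In this regime, each client asymptotically obtains, up to a universal factor, the best worst-case guarantee available to a centralized method with exact knowledge of $\bar X$ and unlimited computation. The optimality statement concerns the floor on the loss. We do not claim that $\varepsilon_T$ or the stationarity floor in (6) is optimal.

## 5 Conclusion and Future Work

We determined the quantization floor of linear SSL in high dimension and showed that the clients of Fed-QSSL can attain it with a different server. Features beyond the rank of the data increase the exponent at which additional bits reduce the error.

Our results are theoretical and concern the linear model analyzed in [1], with deployed models on fixed codebooks. Open questions include nonlinear encoders, the exact floor when $d$ is comparable to $m$, and attaining the same guarantees with $O(md)$ server memory.

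## A. Appendix

Section A.1 collects elementary facts. Sections A.2 and A.3 prove the lemmas, and Sections A.4 and A.5 prove the theorems and the corollary.

### A.1 Preliminaries

We use the Hoffman–Wielandt inequality: for symmetric matrices with sorted eigenvalues, $\sum_i(\lambda_i(X)-\lambda_i(X'))^2\le\|X-X'\|^2$.

The ratio $\gamma_X(u)/u$ is nonincreasing and at least $1$. Hence $u^2/\gamma_X(u)$ increases strictly from $0$ to $\infty$, and (2) has a unique positive solution. It also follows that $\theta_X(\eta)\le u$ if and only if $d\eta^2\gamma_X(u)\le u^2$. For $t\ge1$ we obtain
$$\theta_X(\eta)\ge d\eta^2,\qquad \gamma_X(tu)\le t\gamma_X(u),\qquad \mathcal F_X(t\eta)\le t^4\mathcal F_X(\eta),\tag{9}$$
where the last inequality comes from testing $u=t^2\theta_X(\eta)$.

If $\lambda_i'\ge0$ and $\sum_{i\le m}(\lambda_i'-\lambda_i)^2\le mu^2$, then the AM–GM and Cauchy–Schwarz inequalities give
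$$\prod_{i\le m}(\lambda_i'+u)^{1/m}\le\gamma_X(u)\cdot\frac1m\sum_{i\le m}\Big(1+\frac{|\lambda_i'-\lambda_i|}u\Big)\le2\gamma_X(u).\tag{10}$$

Finally, since $[X]_m$ is orthogonal to $X-[X]_m$,
$$\|X-W^TW\|^2-\|X-[X]_m\|^2=\|[X]_m-W^TW\|^2-2\langle X-[X]_m,W^TW\rangle.\tag{11}$$

### A.2 Proof of Lemma 1

**The decomposition.** Equation (3) is the geometric mean decomposition [14]. We recall its construction. Let $H\succ0$ be $m\times m$ with determinant $\gamma^m$. The case $m=1$ is trivial.

Since $\gamma$ lies between the extreme eigenvalues of $H$, some unit vector $o$ satisfies $o^THo=\gamma$. In an orthonormal basis ending with $o$,
$$H=\begin{pmatrix}H'&z\\z^T&\gamma\end{pmatrix},\qquad U_0=\begin{pmatrix}I&0\\-z^T/\gamma&1\end{pmatrix},\qquad U_0^THU_0=\begin{pmatrix}H'-zz^T/\gamma&0\\0&\gamma\end{pmatrix}.$$
The Schur complement $H'-zz^T/\gamma$ is positive definite with determinant $\gamma^{m-1}$. Changing the first $m-1$ basis vectors conjugates it by an arbitrary orthogonal matrix. By induction, choose these vectors so that a unit lower triangular $U'$ reduces it to $\gamma I$. Then $U=U_0\operatorname{diag}(U',1)$ works.

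In both branches of Step 2,
$$\|U\|_2^2\le\frac{\theta}{d\eta^2}.\tag{12}$$
In the first branch this follows from $\theta U^TU\preceq\gamma I$ and (2). In the second it follows from (9).

**No clipping.** Since $V^TV=[X]_m\preceq X$, we have $|V_{ij}|\le\frac12$ and $\|V\|^2\le d/4$. Whenever the rounding input lies in $[-1,1]$, we have $|\Xi_{ij}|\le\Delta+h=\eta$.

In the second branch the input is $V_{ij}+hS_{ij}\in[-1,1]$. In the first branch it is $V_{ij}+(U\xi')_i$, where $\xi'=(\Xi_{1j},\dots,\Xi_{i-1,j},hS_{ij},0,\dots,0)^T$. By induction on $i$, $\|\xi'\|\le\sqrt m\,\eta$. Then (12) gives $|(U\xi')_i|\le\sqrt{m\theta/d}\le\frac12$, as required.

**Moments.** By construction, $N=U\Xi$. The columns $\xi_j$ of $\Xi$ are independent, and the entries of each column are martingale differences bounded by $\eta$. Thus $\mathbb EN=0$ and $\mathbb E\xi_j\xi_j^T\preceq\eta^2I$. Therefore
$$\mathbb E\|\Xi^T\Xi\|^2=\sum_j\mathbb E\|\xi_j\|^4+\sum_{j\ne l}\mathbb E\langle\xi_j,\xi_l\rangle^2\le dm^2\eta^4+d^2m\eta^4\le2md^2\eta^4 .$$
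Since $\|N^TN\|=\|U\Xi\Xi^TU^T\|\le\|U\|_2^2\|\Xi^T\Xi\|$, inequality (12) yields $\mathbb E\|N^TN\|^2\le2m\theta^2$.

In the first branch, $U^TVV^TU\preceq\gamma I$, so $\|V^TN\|^2\le\gamma md\eta^2=m\theta^2$. In the second, $\mathbb E\|V^TN\|^2\le d\eta^2\|V\|^2\le\theta d/4\le m\theta^2$.

Each rounding is unbiased given $S$ and the earlier roundings, so $\mathbb E[\Xi\mid S]=hS$. Hence
$$\mathbb E[S^TW]=h\,\mathbb E[S^TUS]=h\operatorname{tr}(U)I_d=mhI_d .$$

The inner product in (11) is nonnegative. The left side of (4) is therefore at most
$$\mathbb E\|V^TN+N^TV+N^TN\|^2\le8\,\mathbb E\|V^TN\|^2+2\,\mathbb E\|N^TN\|^2\le12m\theta^2.\qquad\square$$

### A.3 Proof of Lemma 2

Fix a round and a client, and drop the index $k$ from $W,S,Y$. Let $\mathbb E'$ condition on the earlier rounds and on $(W,S)$. Write the local iterates as $W+D_\ell$ for $0\le\ell\le E$, and put $f=\nabla\mathcal L_k/4$.

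For $\ell<E$, Assumption 2 and Jensen's inequality give $\|f(W+D_\ell)\|\le G/4$ almost surely. Let $\sigma$ be the largest singular value of $W+D_\ell$, with left and right singular vectors $x,y$. Then $x^Tf(W+D_\ell)y=\sigma(\sigma^2-y^TX_ky)$, which would exceed $G$ if $\sigma>b$. Thus $\|W+D_\ell\|_2\le b$ for $\ell<E$.

The rounding errors are martingale differences, so for $\ell\le E$,
$$\|\mathbb E'D_\ell\|\le\alpha\ell G,\qquad \mathbb E'\|D_\ell\|^2\le2\alpha^2\ell^2G^2+2\alpha\ell G_q^2.\tag{13}$$
For $D=D_\ell$ with $\ell<E$, expand
$$\begin{aligned}f(W+D)-f(W)={}&\big[DW^TW+WD^TW+WW^TD-DX_k\big]\\&+\big[DW^TD+WD^TD+DD^T(W+D)\big].\end{aligned}$$
The first bracket is a linear map of $D$ with norm at most $4b^2$. The second has norm at most $3b\|D\|^2$.

Since $\mathbb E'D_E=-4\alpha\sum_{\ell<E}\mathbb E'f(W+D_\ell)$, we obtain
$$\mathbb E'Y=WX_k+B,\qquad \|B\|\le4b^2\tau G+6b(\tau^2G^2+\tau G_q^2)\le6\beta .$$
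Also $\|WW^TW\|^2\le mb^6$ and $G^2\le b^6$, so (13) gives $\mathbb E'\|Y\|^2\le3\Gamma$.

Now condition only on the earlier rounds. By Lemma 1, the mean of $Z_{k,t}$ is $X_k+\mathbb E[S^TB]/(mh_k)$. For any $d\times d$ matrix $K$ with $\|K\|=1$,
$$\mathbb E\langle K,S^TB\rangle=\mathbb E\langle SK,B\rangle\le6\beta\,(\mathbb E\|SK\|^2)^{1/2}=6\beta\sqrt m .$$
So the conditional bias of $Z_{k,t}$ has norm at most $6\beta/(\sqrt m\,h_k)$.

A random sign matrix satisfies $\|S\|_2\le C(\sqrt m+\sqrt d+u)$ with probability at least $1-2e^{-u^2}$ [21, Theorem 4.4.5]. Hence $\mathbb E\|S\|_2^2\le Cd$ and
$$\mathbb E\|Z_{k,t}\|^2\le \frac{Cd\,\Gamma}{m^2h_k^2}.$$

After subtracting their conditional means, the matrices $Z_{k,t}$ are uncorrelated across clients and rounds. Adding the variance and the squared bias gives
$$\mathbb E\Big\|\frac1T\sum_{t,k}p_kZ_{k,t}-\bar X\Big\|^2\le C\varepsilon_T.$$
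Projection onto $\mathcal X$ does not increase the distance to $\bar X\in\mathcal X$. $\square$

### A.4 Proof of Theorem 1

Condition on $\hat X=\hat X_T$. Put $M=\hat X-\bar X$, $\nu=\|M\|$ and $\eta=\Delta_k+h$. Let $\hat{\mathcal L}(W)=\|\hat X-W^TW\|^2$ and $\omega=\hat{\mathcal L}(W)-\min\hat{\mathcal L}$. For every $P$,
$$\mathcal L(W)-\mathcal L(P)=\hat{\mathcal L}(W)-\hat{\mathcal L}(P)+2\langle M,W^TW-P^TP\rangle.\tag{14}$$

**Step 1: stability of the floor.** Let $\theta=\theta_{\bar X}(\eta)$ and $u=\max(2\theta,\nu/\sqrt m)$. By Hoffman–Wielandt, (10) and (9),
$$d\eta^2\gamma_{\hat X}(u)\le2d\eta^2\gamma_{\bar X}(u)\le2u\theta\le u^2 .$$
Thus $\theta_{\hat X}(\eta)\le u$. Using $\eta\le5\Delta_k/4$, (9) and Lemma 1, we get
$$\mathcal F_{\hat X}(\eta)\le4\mathcal F(\eta)+\nu^2\le10\mathcal F(\Delta_k)+\nu^2,\qquad \mathbb E\omega\le12\mathcal F_{\hat X}(\eta).\tag{15}$$

**Step 2: stationarity.** Let $P$ be the proximal point of $W$, so that $\bar\rho(W-P)=\nabla\mathcal L(P)$. Let $\mathcal B$ be the operator-norm ball of radius $\sqrt\rho/2$. By Hoffman–Wielandt and $\hat X\preceq\frac\rho4I$,
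$$\omega\ge\sum_{i\le m}\big(\sigma_i(W)^2-\lambda_i(\hat X)\big)^2\ge\rho\sum_{i\le m}\big(\sigma_i(W)-\tfrac{\sqrt\rho}2\big)_+^2=\rho\operatorname{dist}(W,\mathcal B)^2 .$$

Take a singular value decomposition $P=\sum_i\sigma_ix_iy_i^T$. The gradient at $P$ of the convex function $\frac12\operatorname{dist}(\cdot,\mathcal B)^2$ is $P'=\sum_i(\sigma_i-\sqrt\rho/2)_+x_iy_i^T$. It satisfies
$$\bar\rho\langle P',W-P\rangle=4\sum_i\big(\sigma_i-\tfrac{\sqrt\rho}2\big)_+\,\sigma_i\,(\sigma_i^2-y_i^T\bar Xy_i)\ge0 .$$
Therefore $\operatorname{dist}(P,\mathcal B)\le\operatorname{dist}(W,\mathcal B)\le\sqrt{\omega/\rho}$.

Split each of $W$ and $P$ into its projection onto $\mathcal B$ and a remainder. Since $\|M\|_2\le\rho/4$,
$$J:=\|(W+P)M\|\le\sqrt\rho\,\big(\nu+\tfrac12\sqrt\omega\big).$$
The definition of $P$, identity (14) and the symmetry of $M$ now give
$$\frac{\bar\rho}2\|W-P\|^2\le\mathcal L(W)-\mathcal L(P)\le\omega+2J\|W-P\|\le\omega+\frac{\bar\rho}4\|W-P\|^2+\frac{4J^2}{\bar\rho}.$$
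Hence
$$\|\nabla\phi_{1/\bar\rho}(W)\|^2\le4\bar\rho\,\omega+16J^2\le\bar\rho\,(12\omega+32\nu^2).$$
Together with (15) and Lemma 2, this proves (6).

**Step 3: global optimality.** The matrix $V$ in Algorithm 1 minimizes $\hat{\mathcal L}$. By (14) and Lemma 1,
$$\mathbb E\mathcal L(W)-\mathcal L(V)=\mathbb E\omega+2\,\mathbb E\langle M,N^TN\rangle\le14\mathcal F_{\hat X}(\eta)+\nu^2.\tag{16}$$

Let $(\lambda_i,v_i)$ and $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $\bar X$ and $\hat X$. Put $X'=\sum_j\lambda_j\hat v_j\hat v_j^T$. Hoffman–Wielandt gives $\|X'-\hat X\|\le\nu$, so $\|\bar X-X'\|\le2\nu$.

In the basis $(\hat v_j)$, the matrices $[\hat X]_m$ and $[X']_m$ differ only in their first $m$ diagonal entries. Thus
$$\mathcal L(V)-\|\bar X-[X']_m\|^2\le\sum_{j\le m}(\hat v_j^T\bar X\hat v_j-\hat\lambda_j)^2\le\nu^2 .$$

Set $\mu_i=\lambda_i$ for $i\le m$ and $\mu_i=0$ otherwise. By the definition of $\kappa$, we have $(\lambda_i-\lambda_j)(\mu_i-\mu_j)\le\kappa(\lambda_i-\lambda_j)^2$ for all $i,j$. Adding the nonnegative quantity $\|X'-[\bar X]_m\|^2-\|X'-[X']_m\|^2$ gives
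$$\begin{aligned}\|\bar X-[X']_m\|^2-\mathcal L^*&\le2\langle\bar X-X',[\bar X]_m-[X']_m\rangle\\&=2\sum_{i,j}\langle v_i,\hat v_j\rangle^2(\lambda_i-\lambda_j)(\mu_i-\mu_j)\le2\kappa\|\bar X-X'\|^2 .\end{aligned}$$
So $\mathcal L(V)-\mathcal L^*\le9\kappa\nu^2$. With (15), (16) and Lemma 2, this proves (7).

**Step 4: rates.** If $E=1$, then $\beta=0$ and $\varepsilon_T=O(1/T)$. If $\alpha E=T^{-1/3}$, then $\Gamma=O(T^{1/3})$ and $\beta=O(T^{-1/3})$, so $\varepsilon_T=O(T^{-2/3})$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

Write $R(W)=\|[\bar X]_m-W^TW\|^2$. We first show that
$$\mathcal L(W)-\mathcal L^*\ge(1-\lambda_{m+1}/\lambda_m)\,R(W).\tag{17}$$
This is an equality if $\lambda_{m+1}=0$. Otherwise, multiply the last $d-m$ eigenvalues of $\bar X$ by $\lambda_m/\lambda_{m+1}$. The new matrix still has $[\bar X]_m$ as a best rank-$m$ approximation, so (11) is nonnegative for it. This gives $2\langle\bar X-[\bar X]_m,W^TW\rangle\le(\lambda_{m+1}/\lambda_m)R(W)$, and (17) follows from (11) for $\bar X$.

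It remains to bound $R$ from below. Put $\delta=\Delta/3$ and $a=d\delta^2$. Codewords are $\delta$-separated. Since $\mathcal C$ is symmetric and has even size, every codeword has absolute value at least $\delta/2$. Also $\delta>2^{-s-1}$, so the hypothesis on $d$ implies
$$d\ge4m,\qquad m\delta^{-2}\le2^{d/m}.\tag{18}$$

We use two standard estimates. First, a Euclidean ball of radius $t$ in $\mathbb R^q$ has volume at most $(2\pi et^2/q)^{q/2}$. Second, let $v$ be uniform on the unit sphere of a space of dimension at most $d$, and let $\Pi$ project onto a $q$-dimensional subspace of that space. Then
$$\mathbb Ee^{-dt\|\Pi v\|^2}\le2(1+t)^{-q/2}\qquad(t\ge0).\tag{19}$$
To see this, write $v=z/\|z\|$ with $z$ standard Gaussian. The event $\|z\|^2\le2d$ has probability at least $\frac12$ and is independent of $v$. On this event $d\|\Pi v\|^2\ge\|\Pi z\|^2/2$. Finally, $\mathbb Ee^{-t\|\Pi z\|^2/2}=(1+t)^{-q/2}$.

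**Step 1: a bound that does not depend on the spectrum.** Let $\Pi$ project onto the span of $v_{m+1},\dots,v_d$. Every $w\in\mathcal C^d$ lies in a shell $4^{l-1}a\le\|w\|^2<4^la$ with $0\le l\le s+1$.

The cubes of side $\delta$ centered at the points of shell $l$ have disjoint interiors and lie in a ball of radius $2^{l+1}\sqrt a$. The shell therefore contains at most $(8\pi e)^{d/2}2^{ld}$ points. For each of them, rotation invariance, Markov's inequality and (19) with $t=\|w\|^2/(c_1a)$ give
$$\Pr\big(\|\Pi w\|^2\le c_1a\big)\le2e^d(4c_1)^{(d-m)/2}\,2^{-l(d-m)} .$$
Since $\sum_{l\le s+1}2^{lm}\le2^d$, the sum over all $w$ is at most $C^d(4c_1)^{d/4}$ when $c_1\le\frac14$. Fix a universal $c_1$ that makes this at most $\frac12e^{-d}$.

Outside this event, every $W\in\mathcal C^{m\times d}$ has $\|W\Pi\|^2\ge c_1ma$. The matrix $\Pi W^TW\Pi$ is positive semidefinite of rank at most $m$, so
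$$R(W)\ge\|\Pi W^TW\Pi\|^2\ge\|W\Pi\|^4/m\ge c_1^2ma^2.\tag{20}$$

**Step 2: counting candidates.** Fix $u\ge a$ and write $\gamma=\gamma_{\bar X}(u)$. By Hoffman–Wielandt and (10), every codebook matrix with $R(W)\le mu^2$ belongs to the deterministic set
$$\mathcal W=\{W\in\mathcal C^{m\times d}:\ \det(WW^T+uI)\le(2\gamma)^m\}.$$
Partition $\mathcal W$ according to the integers $\lfloor m(WW^T)_{ij}/u\rfloor$. Since $|(WW^T)_{ij}|\le d$, (18) shows that there are at most $(2m\delta^{-2}+2)^{m^2}\le4^{md}$ classes.

Choose a member $W_0$ of a class and put $H=W_0W_0^T+uI$. Every member $W$ satisfies $\|WW^T-W_0W_0^T\|\le u$. Hence $WW^T\preceq H$ and $\|H^{-1/2}W\|^2\le m$. A matrix $Z$ with entries in $[-\delta/2,\delta/2]$ satisfies $\|H^{-1/2}Z\|^2\le ma/(4u)\le m/4$.

The cubes of side $\delta$ centered at the members therefore lie in the ellipsoid $\{Y:\|H^{-1/2}Y\|\le2\sqrt m\}$. Its volume is at most $(\det H)^{d/2}(8\pi e/d)^{md/2}$. Dividing by $\delta^{md}$ and summing over the classes gives
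$$|\mathcal W|\le(C\gamma/a)^{md/2}.\tag{21}$$

**Step 3: the probability that one candidate succeeds.** Fix $W$, and let $\Pi_W$ project onto $\ker W$. Then
$$R(W)\ge\|[\bar X]_m\Pi_W\|^2=\sum_{i\le m}\lambda_i^2\|\Pi_Wv_i\|^2 .$$
Given $v_1,\dots,v_{i-1}$, the vector $v_i$ is uniform on the unit sphere of their orthogonal complement. That complement meets $\ker W$ in a subspace of dimension at least $d-2m$. The norm of the projection of $v_i$ onto this subspace is at most $\|\Pi_Wv_i\|$.

Apply Markov's inequality, and then (19) conditionally for $i=m,\dots,1$ with $t=\lambda_i^2/u^2$. Using $1+x^2\ge(1+x)^2/2$, we obtain
$$\Pr\big(R(W)\le mu^2\big)\le e^{md}\,2^m\prod_{i\le m}\Big(1+\frac{\lambda_i^2}{u^2}\Big)^{-(d-2m)/2}\le C^{md}\Big(\frac u\gamma\Big)^{m(d-2m)} .$$
By $\lambda_1\le d$ and (18), we have $\gamma/u\le1+\delta^{-2}\le4^{d/m}$. Thus $(\gamma/u)^{2m^2}\le16^{md}$, and the probability is at most $(Cu/\gamma)^{md}$. Combining this with (21), for a universal $C_2$,
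$$\Pr\Big(\min_{W\in\mathcal C^{m\times d}}R(W)\le mu^2\Big)\le\Big(\frac{C_2u^2}{a\,\gamma_{\bar X}(u)}\Big)^{md/2}\qquad(u\ge a).\tag{22}$$

**Step 4: conclusion.** Let $\theta=\theta_{\bar X}(\Delta)$, so that $\theta^2=9a\gamma_{\bar X}(\theta)$. Take $u=c_2\theta$ with $c_2\le1$. By (9), $\gamma_{\bar X}(u)\ge c_2\gamma_{\bar X}(\theta)$, and therefore $u^2/(a\gamma_{\bar X}(u))\le9c_2$. Fix a universal $c_2$ that makes the right side of (22) at most $\frac12e^{-d}$.

If $u\ge a$, then (22) gives $\min R\ge c_2^2m\theta^2$ with the required probability. If $u<a$, then (20) gives $\min R\ge c_1^2c_2^2m\theta^2$ with the required probability. By (17), Theorem 2 follows. $\square$

**Proof of Corollary 1.** The upper bound is (4) with $h=0$.

For the lower bound, apply Theorem 2 with $\lambda_{m+1}=\dots=\lambda_d=0$. A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Hence, with probability at least $\frac12$, all squared coordinates of $v_1,\dots,v_m$ are at most $4\ln(2d)/d$. In that case $\bar X_{jj}\le\frac14$ for all $j$, so $\bar X\in\mathcal X$. Since $e^{-d}<\frac12$, this event intersects the event in Theorem 2. $\square$
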